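# A 4/3-Moment Stability Threshold for SGD at Quartic Minima of Neural PDE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with redundant neurons can represent the solution of a PDE at a singular minimizer, where the loss grows in directions that the Hessian does not see. We study the stability of fixed-step stochastic gradient descent (SGD) at such points. Consider a smooth least-squares loss that is locally comparable to $|y|^2+|z|^{2k}$, and a submodel that SGD preserves up to errors of order $l$; one with $l=2$ always exists. We prove that the minimizer is stable if the moment of order
$$p=\frac{2l(k-1)}{kl-1}$$
of the linearized iteration decays exponentially. If this moment grows exponentially, the Lyapunov exponent is nonzero, and three nondegeneracy assumptions hold, then SGD leaves a fixed neighborhood almost surely. This happens even when the linearization contracts almost surely, and in that case we determine the exponent of the exit time. We verify the assumptions for two-layer tanh networks trained on the interior Poisson loss with fresh batches of size at least two, at unevenly duplicated neurons satisfying a sign condition. The critical moment there is $4/3$, so neither the Lyapunov criterion nor the mean-square criterion is exact.

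## 1 Introduction

Physics-informed neural networks (PINNs) solve differential equations by minimizing a sampled residual (Raissi et al., 2019). Their accuracy depends on whether the optimizer stays near a good minimizer once it has found one. For gradient descent (GD), the basic threshold is the step size $2/\lambda$, where $\lambda$ is the sharpness. For SGD, the mean-square analysis of Wu et al. (2018) predicts a smaller threshold.

Anonymous (n.d.) tested this prediction on a PINN with exact solution $\tanh(2x+1)$. They represented the solution by three copies of one neuron, with outer weights $51,-25,-25$. Just above $2/\lambda$, GD was expelled from this minimizer, while SGD lowered the loss by four orders of magnitude. They left the explanation open.

One might answer that SGD follows its Lyapunov exponent, which can be negative beyond $2/\lambda$. We show that this answer is incomplete. Separating the three copies changes the loss only at fourth order. These flat directions relax slowly and keep exciting the sharp ones. The resulting loss spikes then displace the flat directions. We find the exact balance between these effects for a class of singular minimizers that includes this three-neuron configuration with the interior population loss.

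### 1.1 Related Works

**Stability of SGD.** The mean-square criterion of Wu et al. (2018) was made explicit by Mulayoff & Michaeli (2024). Ziyin et al. (2023) studied stability in probability through Lyapunov exponents. The closest nonlinear result is that of Chemnitz & Engel (2024). Under regularity conditions, they prove that the sign of the Lyapunov exponent determines which minimizers SGD can approach. They assume linearly independent sample gradients, so the Hessian is nondegenerate transversally to the set of minimizers. Duplicated neurons violate this in our setting. Mulayoff & Stich (2026) study nonlinear stability in expectation when the batch Hessians are positive definite.

**Heavy tails and redundant neurons.** Power tails of random linear recursions go back to Kesten (1973) and Goldie (1991). Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) applied them to SGD. Gess & Heydecker (2026) show in a shallow model that spikes remain polynomially likely when the logarithmic drift is negative. Blanc et al. (2020) identified how fluctuations in sharp directions move flat directions at second order. Fukumizu & Amari (2000) analyzed the geometry of neuron splitting, and Xu & Du (2023) proved that redundant neurons slow GD.

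**Tools.** We use the matrix renewal theorem of Guivarc'h & Le Page (2016). Building Lyapunov functions from moment exponents follows Baxendale & Stroock (1988). Joining such functions across regions is in the spirit of Athreya et al. (2012).

### 1.2 Our Contribution

(i) **A sharp fractional-moment criterion.** For minimizers of type $(k,l)$, defined below, decay of one explicit moment implies stability. Growth of that moment implies almost sure escape, under Assumptions 1–3 and a nonzero Lyapunov exponent (Theorem 1). Every exponent in the family occurs (Proposition 1).

(ii) **The lifetime of apparent convergence.** In the unstable case with a negative Lyapunov exponent, the loss first falls geometrically to a floor. We determine the exponent of the polynomial time after which SGD escapes (Theorem 2).

(iii) **The exponent 4/3 for PINNs.** We verify the assumptions for definite, uneven splits of tanh neurons (Theorem 3). For large batches and a simple top eigenvalue, we locate a window above $2/\lambda$ in which SGD appears to converge and later escapes (Proposition 2).

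**Organization of the paper.** Section 2 gives the setting and Section 3 the general results. Section 4 treats PINNs, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem setup and background

Let $r(\theta,x)$ be a real residual, with $\theta\in\mathbb R^M$ and a random sample point $x$. Throughout, $r(\theta^*,\cdot)=0$, and $r$ is smooth in $\theta$ near $\theta^*$ with each derivative bounded uniformly in $x$. Set $L=\frac12\mathbb E r^2$ and $Z=\{L=0\}$. With independent samples, step size $\eta$ and batch size $n$, SGD is
$$\theta_{t+1}=\theta_t-\frac\eta n\sum_{i=1}^n r(\theta_t,x_{t+1,i})\nabla r(\theta_t,x_{t+1,i}).\tag{1}$$

Let $\phi=\nabla r(\theta^*,\cdot)$ and $H=\mathbb E\phi\phi^\top$. Let $N$ be the range of $H$ and $\lambda$ its largest eigenvalue. The linearization of (1) on $N$ is
$$A_t=I-\frac\eta n\sum_i\phi(x_{t,i})\phi(x_{t,i})^\top,\qquad \Pi_t=A_t\cdots A_1 .$$
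Its Lyapunov exponent and moment exponents are
$$\gamma=\lim_{t\to\infty}\tfrac1t\mathbb E\log\|\Pi_t\|,\qquad \Lambda(p)=\lim_{t\to\infty}\tfrac1t\log\mathbb E\|\Pi_t\|^p .\tag{2}$$
The mean-square criterion is $\Lambda(2)<0$. The function $\Lambda$ is convex, and it is negative for small $p>0$ exactly when $\gamma<0$. If $\gamma<0<\Lambda(p)$, it has a unique positive zero $\alpha<p$, called the *tail index*.

**Definition 1 (Order and type).** The minimizer $\theta^*$ has *order* $k\ge2$ if there is a smooth chart $(v,z,y)$ centered at $\theta^*$, with $\dim z,\dim y\ge1$, in which
$$L\asymp|y|^2+|z|^{2k}.$$
It has *type* $(k,l)$, for an integer $l\ge2$, if in addition there is locally a smooth submanifold $\mathcal M\supset Z$ with two properties:

- Its tangent space at each $\theta\in Z$ is $T_\theta Z\oplus\operatorname{range}\nabla^2L(\theta)$.
- For $\theta_0\in\mathcal M$, almost surely $\operatorname{dist}(\theta_1,\mathcal M)\le C\operatorname{dist}(\theta_0,Z)^l$.

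The *critical exponent* of this type is
$$p_*=\frac{2k-2}{k-1/l}\in(1,2).\tag{3}$$

**Definition 2 (Stability).** The minimizer is *stable* if, for every neighborhood $B$, the probability that SGD stays in $B$ and converges to a point of $Z$ tends to one as $\theta_0\to\theta^*$. It is *repelling* if it has a neighborhood $B$ that SGD leaves almost surely from every $\theta_0\in B\setminus Z$.

### 2.2 An intuitive derivation of the exponent

This subsection is heuristic and is not used in the proofs. Suppose the flat coordinate has size $s$. It relaxes at rate $s^{2k-2}$ and injects noise of size $s^k$ into the sharp coordinates. A spike of height $b$ then occurs at rate $(s^k/b)^\alpha$ and displaces the flat coordinate by $b^l$.

Displacements of size $s$ therefore occur at rate $s^{(k-1/l)\alpha}$. They outpace relaxation when $\alpha<p_*$. The main difficulty is that they have no fixed sign, so we must exclude that they carry the iterate onto $Z$.

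### 2.3 Assumptions and notations

Let $F=\ker H\cap(T_{\theta^*}Z)^\perp$, and let $\pi$ be the orthogonal projection onto $F$. A prime on a coordinate denotes its value after one step. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to\theta^*$ and are uniform in the batch. Positive constants $c,C$ may change between lines.

**Lemma 1 (Normal form).** *At a minimizer of type $(k,l)$ there is a centered smooth chart $(v,z,u)$, with $z\in F$, $u\in N$ and $\mathrm dz(\theta^*)=\pi$, having the following properties. With $\rho=|u|+|z|^k$,*
$$L\asymp\rho^2,\qquad r=\phi\cdot u+P(z)+o(\rho),$$
*where $P(z)=P(z,x)$ is a homogeneous polynomial of degree $k$ in $z$. One step satisfies*
$$u'=Au+\xi(z)+o(\rho),\qquad |v'-v|\le C\rho^2,\tag{4}$$
$$z'=z+D+Q(u)+o(|u|^l)+O(|z||u|^2+\rho|z|^k).\tag{5}$$
*Here $\xi(z)=-\frac\eta n\sum_iP(z,x_i)\phi(x_i)$, $|D|\le C\rho|z|^{k-1}$ and $z\cdot\mathbb ED\le-c|z|^{2k}$. The map $Q:N\to F$ is a homogeneous polynomial of degree $l$, with bounded coefficients determined by the batch.*

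*Every minimizer of order $k$ has type $(k,2)$, with*
$$Q(u)=-\frac\eta n\sum_i(\phi(x_i)\cdot u)\,\pi\nabla^2r(\theta^*,x_i)u.\tag{6}$$

The following assumptions are needed only for instability.

**Assumption 1 (Random products).** We have $\dim N\ge2$ and $\mathbb E\|A^{-1}\|^\omega<\infty$ for some $\omega>0$. The semigroup generated by the support of $A$ in $GL(N)$ preserves no finite union of nonzero proper subspaces. It contains a matrix with a unique, simple eigenvalue of maximal modulus.

**Assumption 2 (Sampling noise).** Near $\theta^*$, $\operatorname{tr}\operatorname{Cov}(r\nabla r)\ge cL$. Also, for some $\omega>0$,
$$\mathbb P\big(L(\theta_1)\le\delta L(\theta_0)\big)\le C\delta^\omega$$
for all $\delta>0$ and all nearby $\theta_0\notin Z$.

**Assumption 3 (Spikes leave a displacement).** If $\gamma<0$, then for each $u\ne0$ the random vector
$$Y(u)=\sum_{t\ge0}Q_{t+1}(\Pi_tu)$$
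is not almost surely constant. Here $Q_t$ is the map $Q$ for batch $t$.

## 3 Stability at singular minimizers

**Theorem 1 (Sharp moment criterion).** *Let $\theta^*$ have type $(k,l)$.*

*(a) If $\Lambda(p_*)<0$, then $\theta^*$ is stable.*

*(b) If $\Lambda(p_*)>0$, $\gamma\ne0$, and Assumptions 1–3 hold, then $\theta^*$ is repelling.*

Part (a) is proved in Appendix B, and part (b) in Appendices C and D. In case (b), the Markov property shows that SGD almost surely cannot converge to a nearby minimizer unless it lands on $Z$ in finitely many steps.

**Remark 1 (Comparison with GD).** Since $p_*>1$, Jensen's inequality gives $\Lambda(p_*)\ge p_*\log|1-\eta\lambda|$. Thus $\eta>2/\lambda$ always implies $\Lambda(p_*)>0$, whatever the sign of $\gamma$.

**Proposition 1 (Every exponent occurs).** *Let $k,l\ge2$ and $n\ge l$, and let $x$ be uniform on $(0,1)$. For*
$$r=y_1x+y_2x^2+(z^k+zy_1^{l-1})x^3,$$
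*the origin has type $(k,l)$, and Assumptions 1–3 hold whenever $\Lambda(p_*)>0$.*

Hence the linearization and the growth rate of the loss do not by themselves determine stability. In these examples neither depends on $l$, but $p_*$ does.

### 3.1 The lifetime of apparent convergence

**Theorem 2 (Exit time).** *Assume the hypotheses of Theorem 1(b), with $\gamma<0$. Let $T_B$ be the exit time from a sufficiently small fixed neighborhood $B$. Start at $\theta_0=\theta^*+sh$, where $h$ is fixed and $\pi h\ne0$. As $s\downarrow0$,*
$$\frac{\log T_B}{\log(1/s)}\longrightarrow\Big(k-\frac1l\Big)\alpha\qquad\text{in probability}.$$
*For each $\varepsilon>0$ there is $c>0$ such that the variables*
$$\frac{L(\theta_t)}{\exp(-ct)s^2+s^{2k}},\qquad t\le s^{-(k-1/l)\alpha+\varepsilon},$$
*are bounded in probability as $s\downarrow0$, uniformly in $t$.*

The proof is in Appendix E.

## 4 Application: Impact of stochasticity on PINN training

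Let $\Omega\subset\mathbb R^d$ be bounded and open, and sample $x$ uniformly from $\Omega$. Consider the Poisson equation with exact solution
$$\mathcal U^*(x)=\sum_{i=1}^{m_0}\bar a_i\tanh(w_i\cdot x+b_i),$$
where $\bar a_i\ne0$, $w_i\ne0$, and $(w_i,b_i)\ne\pm(w_j,b_j)$ for $i\ne j$. We train all weights of a wider network $\mathcal U_\theta$ of the same form, with residual $r=-\Delta(\mathcal U_\theta-\mathcal U^*)$.

A *split* is a minimizer whose neurons form groups $I_1,\dots,I_{m_0}$. The neurons in $I_i$ have inner weights $(w_i,b_i)$ and nonzero outer weights $a_j$ summing to $\bar a_i$. A split is *definite* if, in each group, either all or exactly one of the $a_j$ have the sign of $\bar a_i$. It is *uneven* if some group has two different outer weights.

**Theorem 3 (The 4/3 threshold).** *Let $\theta^*$ be a definite, uneven split, and let $n\ge2$. Then $\theta^*$ has order $2$. It is stable if $\Lambda(4/3)<0$, and repelling if $\Lambda(4/3)>0$ and $\gamma\ne0$. If $\gamma<0<\Lambda(4/3)$, then Theorem 2 applies, with exit time $s^{-3\alpha/2+o(1)}$ and loss floor $s^4$.*

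For large batches the threshold is explicit. The next calculation is a weak-disorder expansion of the kind studied by Derrida et al. (1987).

**Proposition 2 (Large batches).** *Suppose $\lambda$ is simple, with unit eigenvector $\mathbf e$, and put $\kappa=\operatorname{Var}[(\phi\cdot\mathbf e)^2]/\lambda^2$. Fix $\zeta\in\mathbb R$ and $p>0$, and take $\eta=\frac2\lambda(1+\zeta/n)$. Then, as $n\to\infty$,*
$$n\Lambda(p)\longrightarrow2p\big(\zeta+(p-1)\kappa\big).$$

In Theorem 3 we have $\kappa>0$. When $\lambda$ is simple, four different thresholds result.

| Criterion | Limiting threshold for $\zeta$ |
|---|---|
| Mean-square stability | $-\kappa$ |
| **Stability of nonlinear SGD** | $-\kappa/3$ |
| Linear stability of GD | $0$ |
| Negative Lyapunov exponent | $\kappa$ |

Here the last row is the limit of the moment thresholds as $p\downarrow0$. In particular, fix $0<\zeta<\kappa$ and a large $n$. Then GD is linearly unstable, while $\gamma<0$ and $\alpha$ is close to $1-\zeta/\kappa$. SGD lowers the loss geometrically from $O(s^2)$ to $O(s^4)$. It then escapes after $s^{-3\alpha/2+o(1)}$ steps.

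**Remark 2 (The motivating experiment).** The weights $(51,-25,-25)$ form a definite, uneven split. The network of Anonymous (n.d.) also has seven zero neurons. Exactly zero neurons never move, so adding them cannot make a repelling split stable. That experiment further uses boundary conditions and a fixed collocation set, which Theorem 3 does not cover. We have not computed its exponents numerically.

## 5 Conclusion and Discussion

At the singular minimizers studied here, stability is governed by a moment strictly between the first and the second. SGD can appear to converge beyond the GD threshold for a polynomially long time. Under our assumptions it nevertheless escapes.

**Limitations.** We do not settle the cases $\Lambda(p_*)=0$ and $\gamma=0$. Indefinite splits are not treated, and our instability theorem does not cover even splits. The results are local, so they do not say where SGD goes after it escapes. They also require an exactly representable solution.

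## References

Anonymous. Modeling training dynamics and error estimates of DNN-based PDE solvers: A continuous-time framework. Manuscript under double-blind review, n.d.

A. Athreya, T. Kolba, and J. Mattingly. Propagating Lyapunov functions to prove noise-induced stabilization. *Electron. J. Probab.*, 17, 2012.

P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80, 1988.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

P. Bougerol and J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.

B. Derrida, K. Mecheri, and J.-L. Pichard. Lyapounov exponents of products of random matrices: Weak disorder expansion. *J. Physique*, 48, 1987.

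K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13, 2000.

B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079, 2026.

C. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.*, 1, 1991.

Y. Guivarc'h and É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. Henri Poincaré Probab. Stat.*, 52, 2016. arXiv:1204.6004.

M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

L. Hodgkinson and M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131, 1973.

R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.

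R. Mulayoff and S. Stich. On the stability of nonlinear dynamics in GD and SGD: Beyond quadratic potentials. arXiv:2602.14789, 2026.

M. Raissi, P. Perdikaris, and G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 378, 2019.

L. Wu, C. Ma, and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*, 2018.

W. Xu and S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. arXiv:2302.10034, 2023.

L. Ziyin, B. Li, T. Galanti, and M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

## A Proof of Lemma 1

**The valley floor.** In the chart of Definition 1, $\partial_y^2L$ is positive definite. The implicit function theorem gives a smooth minimizer $y_*(v,z)$ in $y$, and
$$c|y_*|^2\le L(v,z,y_*)\le L(v,z,0)\le C|z|^{2k}.$$
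Thus $\mathcal C=\{y=y_*\}$ contains $Z$, and $L\asymp|z|^{2k}$ on $\mathcal C$. For almost every $x$, the Taylor expansion of $r|_{\mathcal C}$ in $z$ therefore begins with a term $P_v(z)$ of degree $k$, and $\mathbb EP_v(z)^2\asymp|z|^{2k}$.

Since $k\ge2$, the gradient $\phi_v=\nabla r(v,0,0)$ is normal to $\mathcal C$. Positivity of $\partial_y^2L$ shows that along $Z$ the normal space is exactly the range of $\nabla^2L$. The degree-$k$ part of the identity $\mathbb E[r\,\partial_yr]=0$ on $\mathcal C$ gives $\mathbb E[P_v(z)\phi_v]=0$.

**Tubular coordinates.** Reparametrize $\mathcal C$ by a substitution $(v,z)\mapsto(v+B_vz,G_vz)$ so that, along $Z$, the $z$-directions are orthonormal and orthogonal to $Z$. This preserves the properties above. Let $u$ be the normal displacement from $\mathcal C$ in a smooth orthonormal frame. Then
$$r=\phi_v\cdot u+P_v(z)+O\big(\rho(|z|+|u|)\big),$$
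and orthogonality gives $L\asymp\rho^2$. Also
$$\partial_ur=\phi+o(1),\qquad\partial_vr=O(\rho),\qquad\partial_zr=\nabla P_v(z)+O(\rho).$$

The inverse metric is block diagonal along $Z$, with identity blocks in $z$ and $u$. Its blocks coupling $u$ to $(v,z)$ vanish on all of $\mathcal C$. Since $(|z|+|u|)|z|^{k-1}\le\rho$, the same three estimates hold for the components of the Euclidean gradient of $r$.

An SGD step has length $O(\rho)$, so the curvature of the chart contributes $O(\rho^2)$. This proves (4) and
$$z'=z+D+R,\quad |R|\le C\rho^2,\quad D=-\frac\eta n\sum_i\big[(\phi_v\cdot u+P_v)\nabla P_v\big](x_i).\tag{7}$$
Euler's identity and orthogonality give $z\cdot\mathbb ED=-\eta k\,\mathbb EP_v(z)^2$.

Setting $z=0$ in (7) shows that $\{z=0\}$ is a submodel with $l=2$. The coordinate $z$ vanishes on $\theta^*+N$ and has differential $\pi$ at $\theta^*$. Expanding one step from $\theta^*+u$ to second order gives (6).

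**General $l$.** The submodel $\mathcal M$ is a graph $z=g(v,u)$ with $g=O(|u|^2)$. Replace $z$ by $z-g(v,u)$. The expansion of $r$, (4) and (7) remain valid, and now $R(v,0,u)=O(|u|^l)$.

Write $R=R_0(v,z)+R_1(v,z)u+R_2(v,z,u)[u,u]$ with $R_2$ smooth. Evaluating (7) at $u=0$ and at $|u|=|z|^k$ gives $R_0=O(|z|^{2k})$ and $R_1=O(|z|^k)$. Moreover,
$$R_2[u,u]=R(v,0,u)+O(|z||u|^2).$$
Let $Q$ be the degree-$l$ Taylor term of $R(0,0,\cdot)$. Then (5) follows. ∎

From now on we use the *scale* $S=|z|+|u|^l$. Near $\theta^*$ we have $(S/2)^k\le\rho\le CS^{1/l}$. By (3) and $|z|^k\le\rho$, we have $\rho|z|^{k-1}\le\rho^{p_*}|z|^{1-p_*/l}$. Since $p_*<2\le l$, Lemma 1 therefore yields
$$|z'-z|\le C\rho^{p_*}S^{1-p_*/l},\qquad \rho'\le C\rho,\qquad S'\le CS.\tag{8}$$

## B Moment functions and proof of Theorem 1(a)

We use three published facts, each valid under Assumption 1.

**(F1)** For $p>0$ there is a continuous $p$-homogeneous function $e_p$, positive off the origin, with $\mathbb Ee_p(Au)=\exp(\Lambda(p))e_p(u)$. Hence $\mathbb E|\Pi_tu|^p\asymp\exp(t\Lambda(p))|u|^p$ (Guivarc'h & Le Page, 2016, Theorem A).

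**(F2)** Suppose $\gamma<0$, $\Lambda(\alpha)=0$ with $\alpha>0$, and the semigroup preserves no proper convex cone. There is a Radon measure $\mathfrak m$ on $N\setminus\{0\}$ such that
$$\lim_{b\downarrow0}b^{-\alpha}\sum_{t\ge0}\mathbb E\chi(b\Pi_tu)=e_\alpha(u)\int\chi\,d\mathfrak m$$
for every $u\ne0$ and $\chi\in C_c(N\setminus\{0\})$ (ibid., Theorem B$^\alpha$ for even $\chi$, and Section 4.5 in general).

**(F3)** We have $t^{-1}\mathbb E\log|\Pi_tu|\to\gamma$ uniformly on $|u|=1$ (Bougerol & Lacroix, 1985, Part A, Chapter III).

The cone condition in (F2) is automatic when $\Lambda(p_*)>0$. Indeed, some matrix in the support then has norm greater than one. It is symmetric with eigenvalues at most one, so its spectral radius is not an eigenvalue. By irreducibility, a proper closed invariant cone would be pointed and have interior, contradicting the Perron–Frobenius theorem for cones.

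Write $\mathcal AG(\theta)=\mathbb E_\theta G(\theta_1)-G(\theta)$, and define
$$W_p(\theta)=\sum_{j=0}^{m-1}\mathbb E_\theta|u_j|^p .$$
For fixed $m$ and $\theta$ near $\theta^*$, we have $|u|^p\le W_p\le C\rho^p$ and $\mathcal AW_p=\mathbb E|u_m|^p-|u|^p$.

**Lemma 2 (Moment drift).** *Let $0<p<2$. Each inequality below holds in a neighborhood of $\theta^*$.*

*(a) If $\Lambda(p)<0$, then for some $m$, $\mathcal AW_p\le-\frac12|u|^p+C|z|^{kp}$.*

*(b) If $\Lambda(p)>0$ and Assumptions 1 and 2 hold, then for every $R$ there is $m$ with $\mathbb E|u_m|^p\ge R\rho^p$. Taking $R=2$ gives $\mathcal AW_p\ge\rho^p$.*

*Proof.* Freeze $z$ and run $\hat u_{j+1}=A_{j+1}\hat u_j+\xi_{j+1}(z)$ from $\hat u_0=u$. Over $m$ steps, $|z_j-z|\le C\rho$, so $\xi(z_j)=\xi(z)+o(\rho)$. By (4),
$$u_m=\hat u_m+o(\rho)=\Pi_mu+O(|z|^k)+o(|u|).$$
Choosing $m$ with $\mathbb E\|\Pi_m\|^p$ small proves (a).

For (b), resample only the first batch, and call the resulting sequence $\check u_j$. Since $r\nabla r=(\phi\cdot u+P(z))\phi+o(\rho)$, Assumption 2 gives $\mathbb E|\hat u_1-\check u_1|^2\ge c\rho^2$. This difference is bounded by $C\rho$, so its $p$-th moment is at least $c\rho^p$. Now
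$$\hat u_m-\check u_m=A_m\cdots A_2(\hat u_1-\check u_1).$$
The variables $\hat u_m$ and $\check u_m$ have the same law. Thus (F1) gives $\mathbb E|\hat u_m|^p\ge c\exp(m\Lambda(p))\rho^p$, with $c$ independent of $m$. Take $m$ large. ∎

*Proof of Theorem 1(a).* Some $m$ has $\mathbb E\|\Pi_m\|^{p_*}<1$. By continuity and submultiplicativity, $\Lambda(p)<0$ for some $p\in(p_*,2)$. Put $\beta=p/l<1$. We claim that
$$\mathbb E|z'|^\beta\le|z|^\beta-c|z|^{\beta+2k-2}+C|u|^p.\tag{9}$$

If $|u|^l\ge|z|$, this follows from $|z'|\le C|u|^l$. Otherwise the terms after $D$ in (5) are $O(|z|)$. Expanding the square gives
$$\mathbb E|z'|^2-|z|^2\le-c|z|^{2k}+C\big(\rho^2|z|^{2k-2}+|z||u|^l+|z|^2|u|^2+\rho|z|^{k+1}\big).$$
Apply Young's inequality to $|z|^k\cdot|z||u|$ and shrink the neighborhood. The right side is then at most $-c|z|^{2k}+C|z||u|^l+C|z|^2|u|^2$. Concavity of $y\mapsto y^{\beta/2}$ gives (9), because $|z|^{\beta-1}|u|^l\le|u|^p$ in this region.

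Let $\mathcal V=|z|^\beta+C_1W_p$ with $C_1$ large. The condition $p>p_*$ is equivalent to $kp>\beta+2k-2$. Hence (9) and Lemma 2(a) give, near $\theta^*$,
$$\mathcal A\mathcal V\le-c\big(|z|^{\beta+2k-2}+|u|^p\big)\le-c\rho^2 .$$

Let $T$ be the exit time from a small neighborhood. The maximal inequality gives $\mathbb P(\sup_{t\le T}\mathcal V(\theta_t)\ge\delta)\le\mathcal V(\theta_0)/\delta$. Summing the drift gives
$$\mathbb E\sum_{t<T}|v_{t+1}-v_t|\le C\,\mathbb E\sum_{t<T}\rho_t^2\le C\mathcal V(\theta_0).$$
Thus $\mathbb P(T<\infty)\to0$ as $\theta_0\to\theta^*$. On $\{T=\infty\}$, almost surely $\rho_t\to0$ and $v_t$ converges. ∎

## C A potential for the displacements

**Lemma 3 (Superharmonic potential).** *Suppose $\gamma<0<\Lambda(p_*)$ and Assumptions 1 and 3 hold. There is a Lipschitz function $f:F\to(0,1]$ with $f(0)=1$ such that $V(z,u)=\mathbb Ef(z+Y(u))$ has the following properties.*

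*(i) $V$ is continuous and $\mathbb EV(z+Q(u),Au)=V(z,u)$.*

*(ii) For every $R$ there are $c,C,b_0>0$ such that*
$$c|u|^\alpha\le f(z)-V(z,u)\le C|u|^\alpha\qquad(|z|\le R,\ |u|\le b_0).$$

*(iii) $\limsup_{|z|+|u|\to\infty}V(z,u)<1$.*

*Proof.* Put $\beta=\alpha/l<1$. We repeatedly use
$$Y(u)=Q_1(u)+Y'(A_1u),$$
where $Y'$ is a copy of the random polynomial $Y$ independent of the first batch. This identity gives (i) for every bounded continuous $f$.

**Step 1: Occupation bounds.** For all $u$ and all $b>0$,
$$\sum_t\mathbb P(|\Pi_tu|\ge b)\le C(|u|/b)^\alpha.\tag{10}$$
For $|u|\ge b$, use Markov's inequality with exponent $\alpha/2$. For $|u|<b$, let $T$ be the first time that $|\Pi_tu|\ge b$. The martingale $e_\alpha(\Pi_{t\wedge T}u)$ is bounded and tends to zero on $\{T=\infty\}$. Therefore
$$\mathbb P(T<\infty)\asymp(|u|/b)^\alpha.\tag{11}$$
The strong Markov property now gives (10).

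Let $\Xi=\sum_t\|\Pi_t\|^l$. Apply (10) to a basis and integrate the tails. Since $\beta<1$, for every $\delta>0$,
$$\mathbb E\min(1,\delta\Xi)\le\sum_t\mathbb E\min(1,\delta\|\Pi_t\|^l)\le C\delta^\beta.\tag{12}$$

**Step 2: A limiting displacement measure.** Let $g$ be bounded and Lipschitz with $g(0)=0$. Set $h(u)=\mathbb Eg(Y(u))$ and $\chi(u)=h(u)-\mathbb Eh(Au)$. Then $\chi$ is continuous and $|\chi(u)|\le C\min(1,|u|^l)$. Telescoping gives $h(u)=\sum_t\mathbb E\chi(\Pi_tu)$.

By (10), the contribution of $|\Pi_tu|\notin[1/R,R]$ is at most $C|u|^\alpha(R^{\alpha-l}+R^{-\alpha})$. A cutoff and (F2) therefore give
$$b^{-\alpha}\mathbb Eg(Y(bu))\longrightarrow e_\alpha(u)\,\mathcal I(g)\qquad(b\downarrow0),\tag{13}$$
where $\mathcal I$ is a positive linear functional independent of $u$.

For unit vectors, $|Y(bu)-Y(b\bar u)|\le Cb^l\Xi|u-\bar u|$. By (12), the left side of (13) is equicontinuous on the unit sphere, so the convergence is uniform there. Again by (12), it is bounded there by
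$$C\|g\|_\infty^{1-\beta}\operatorname{Lip}(g)^\beta.\tag{14}$$

On functions compactly supported in $F\setminus\{0\}$, the functional $\mathcal I$ is given by a Radon measure $\nu$. Applying (14) to $\min(\delta,|y|)$ and $\min(1,\delta|y|)$ shows that the cutoff errors at zero and infinity vanish. Hence $\mathcal I(g)=\int g\,d\nu$ for all the functions $g$ above, and $\int\min(1,|y|)\,d\nu<\infty$. Homogeneity of $Y$ gives $\mathcal I(g(t\,\cdot))=t^\beta\mathcal I(g)$. Thus $\nu$ is a $\beta$-stable Lévy measure.

**Step 3: The measure is nonzero.** Let $\bar Y$ be an independent copy of $Y$. By Assumption 3, the continuous function $\mathbb E\min(1,|Y(u)-\bar Y(u)|)$ has a positive minimum on the unit sphere. The triangle inequality and homogeneity give
$$\inf_{y\in F}\mathbb P\big(|y+Y(u)|\ge c|u|^l\big)\ge c.\tag{15}$$
For small $u$, apply (15) at the first time that $|\Pi_tu|\ge1$. With (11), this gives $\mathbb P(|Y(u)|\ge c)\ge c|u|^\alpha$. Hence $\nu\ne0$.

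**Step 4: The potential.** Let $X_t$ be the sum of the jumps up to time $t$ of a Poisson process with intensity $dt\,\nu(dy)$. It is strictly $\beta$-stable. Some one-dimensional projection is nondegenerate, and so has density at most $Ct^{-1/\beta}$. For $\varphi(z)=\exp(-|z|^2)$ and $j=0,1,2$, it follows that
$$\sup_z\mathbb E|\nabla^j\varphi(z+X_t)|\le C\min(1,t^{-1/\beta}).$$
This is integrable in $t$. Therefore $f_0(z)=\int_0^\infty\mathbb E\varphi(z+X_t)\,dt$ is positive and has two bounded derivatives. It vanishes at infinity by dominated convergence. Dynkin's formula gives
$$\int\big(f_0(z+y)-f_0(z)\big)\,\nu(dy)=-\varphi(z)<0.$$

Translate a maximum point of $f_0$ to the origin and normalize it to obtain $f$. Apply (13) to $g_z=f(z+\cdot)-f(z)$. By (14) applied to $g_z-g_{\bar z}$, the convergence is uniform for bounded $z$. This proves (ii).

Finally, $f\le1/2$ outside a ball. For large $|u|$, (15) gives $V\le1-c/2$ for every $z$. For bounded $u$, $V\to0$ uniformly as $|z|\to\infty$. This proves (iii). ∎

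## D Proof of Theorem 1(b)

Given $\epsilon<1<K$ and a small neighborhood $B$, an *epoch* starts at $\theta_0\in B\setminus Z$. It ends at the first time $\tau$ for which $S_\tau\notin(\epsilon S_0,KS_0)$ or $\theta_\tau\notin B$. It *fails* if $\theta_\tau\in B$ and $S_\tau\le\epsilon S_0$.

Suppose Lemma 2(b) holds on $B$ with exponent $p$. Optional stopping and $\rho\ge(S/2)^k$ give
$$\mathbb E\sum_{t<\tau}\rho_t^p\le C(KS_0)^{p/l},\qquad \mathbb E\tau\le C_{K,\epsilon}S_0^{-(k-1/l)p}.\tag{16}$$
Taking $p=p_*$ shows that epochs are almost surely finite.

**Lemma 4 (A uniform chance of moving outward).** *Under the hypotheses of Theorem 1(b), there are $c_0,\epsilon\in(0,1)$ with the following property. For every $K>1$ and all sufficiently small $B$, each epoch fails with probability at most $1-c_0$.*

The constants $c_0$ and $\epsilon$ do not depend on $K$.

*Proof.* For $s>0$ write $\tilde z=z/s$, $\tilde u=u/s^{1/l}$, $\tilde S=S/s$ and $\tilde\rho=\rho/s^{1/l}$. We take $s$ to be a fixed multiple of $S_0$. As $B$ shrinks, Lemma 1 gives, uniformly for bounded $\tilde S$,
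$$(\tilde z',\tilde u')=(\tilde z+Q(\tilde u),A\tilde u)+o(1),\qquad\tilde\rho=|\tilde u|+o(1).\tag{17}$$

**Case $\gamma<0$.** By Lemma 3, choose $c_0$ and $0<\epsilon_1<R_0$ such that
$$V\le1-4c_0\ \text{ on }\{\tilde S\ge R_0\},\qquad V\ge1-c_0\ \text{ on }\{\tilde S\le\epsilon_1\}.$$
Put $s=S_0/R_0$ and $\epsilon=\epsilon_1/R_0$. Fix $K$. All states up to and including time $\tau$ satisfy $\tilde S\le K'$ for a constant $K'$. We work in this region, and the following constants may depend on $K$.

By (8), $|\tilde z'-\tilde z|\le C\tilde\rho^{p_*}$. Lemma 2(b) shows that, for large $C_1$,
$$G_1=f(\tilde z)-C_1s^{-p_*/l}W_{p_*}\quad\text{satisfies}\quad\mathcal AG_1\le0.$$
Let $w(u)=\sum_t\mathbb E|\Pi_tu|^{\alpha/2}$, and put
$$G_2=V(\tilde z,\tilde u)+\delta\big(1+w(\tilde u)\big).$$
Uniform continuity, (17) and Lemma 3(i) give
$$\mathcal AG_2\le-\delta|\tilde u|^{\alpha/2}+o(1).\tag{18}$$

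We join these functions at a small height $b$. For sufficiently small $B$, successors of states with $|\tilde u|\le b$ have $|\tilde u'|\le C_2b$, with $C_2\ge1$ independent of $b$. On $\{|\tilde u|\le C_2b\}$ we have $0\le f-G_1\le Cb^{p_*}$. On $\{b\le|\tilde u|\le C_2b\}$, Lemma 3(ii) gives $f-V\ge cb^\alpha$.

Since $\alpha<p_*$, we can choose first $b$ and then $\delta$ so small that:

- $G_2\le G_1$ on $\{b\le|\tilde u|\le C_2b\}$;
- $|G_1-V|\le c_0$ on $\{|\tilde u|\le b\}$;
- $|G_2-V|\le c_0$ throughout the region.

Moreover $G_2-G_1\ge\delta-C|\tilde u|^\alpha$ for small $\tilde u$. Hence $G_1<G_2$ on $\{|\tilde u|\le b'\}$ for some $b'\in(0,b)$. Define
$$G=\min(G_1,G_2)\ \text{ if }|\tilde u|\le b,\qquad G=G_2\ \text{ otherwise}.$$
Then $G\le G_2$ everywhere, and $G\le G_1$ on $\{|\tilde u|\le C_2b\}$.

At a state with $|\tilde u|\le b$ and $G=G_1$, we get $\mathcal AG\le\mathcal AG_1\le0$. At every other state, $G=G_2$ and $|\tilde u|\ge b'$. There (18) gives $\mathcal AG\le0$ once $B$ is small enough.

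Thus $G+c_0$ is a nonnegative supermartingale up to $\tau$. It starts at or below $1-2c_0$ and is at least $1-c_0$ on failure. The failure probability is at most $(1-2c_0)/(1-c_0)\le1-c_0$.

**Case $\gamma>0$.** Take $s=S_0$ and a small $b$. If $|\tilde u_0|<b$, then $|\tilde z_0|\ge3/4$. Stop at the first time $\sigma$ at which $|\tilde u|\ge b$, or $|\tilde z-\tilde z_0|\ge1/4$, or the process leaves $B$. Lemma 2(b) gives
$$\mathbb E\sum_{t<\sigma}\tilde\rho_t^{p_*}\le Cb^{p_*}.$$
Hence $\sigma<\infty$ almost surely. By (8), the second alternative has probability at most $1/2$ for a small $b$ independent of $K$. It remains to treat starting states with $|\tilde u|\ge b$.

By (F3), some $m$ has $\mathbb E\log|\Pi_mu|\ge1$ on the unit sphere. These logarithms have a uniformly bounded exponential moment. Thus $\mathbb E|\Pi_mu|^{-q}\le1-q/2$ there for small $q>0$, and consequently
$$\mathbb E|\Pi_tu|^{-q}\le C\exp(-ct)|u|^{-q}.$$
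Choose $\epsilon<1/2$ small, independently of $K$, and then $T=T(K)$ large. By Markov's inequality, with probability at least $1/2$ we have $|\Pi_t\tilde u|^l\ge2\epsilon$ for all $t$ and $|\Pi_T\tilde u|^l\ge2K$. Applying (17) for $T$ steps proves the lemma with $c_0=1/4$. ∎

*Proof of Theorem 1(b).* We first control how far a failed epoch can fall. Call a state *active* if $\rho^l>c_1S$. By (8), we can choose $c_1$ so that $S'\ge S/2$ at every inactive state. At an active state, $S'\le\delta S$ implies $L(\theta')\le C\delta^{2/l}L(\theta)$. Assumption 2 then gives
$$\mathbb P(S'\le\delta S)\le C\delta^{\omega'},\qquad\omega'=2\omega/l.\tag{19}$$

Lemma 2(b) and the bound $|u_m|\le C_m\rho$ provide $m$ and $c_2>0$, independent of $K$, such that $\mathbb P(S_m\ge2S/\epsilon)\ge c_2$ from any active state.

Cover $(\epsilon S_0,KS_0)$ by $O(\log K)$ dyadic intervals. From an active state in one interval, first make the increase just described and then apply Lemma 4. With probability at least $c_0c_2$, the epoch has no visit to that interval after these $m$ steps. Each interval therefore receives at most $m/(c_0c_2)$ active visits in expectation. By (19),
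$$\mathbb P\big(\epsilon S_0/S_\tau>y\big)\le Cy^{-\omega'}\log K\qquad(y\ge2),\tag{20}$$
for large $K$, with $C$ independent of $K$. In particular $S_\tau>0$ almost surely.

Set $q=1/\log K$ and $y_K=(\log K)^{2/\omega'}$. Let $P_f\le1-c_0$ be the failure probability. Splitting at $y_K$ and using (20),
$$\mathbb E\big[(S_0/S_\tau)^q;\theta_\tau\in B\big]\le\frac{1-P_f}{\mathrm e}+P_f(y_K/\epsilon)^q+Cy_K^{q-\omega'}\log K .$$
As $K\to\infty$, this is at most $1-c_0(1-1/\mathrm e)+o(1)$. Fix $K$ so that the bound is some $\vartheta<1$. Then fix $B$ accordingly, with $S\le1$ on $B$.

Run successive epochs, and let $J$ count those that end in $B$. Observed at their endpoints and set to zero after exit, $S^{-q}$ is a supermartingale whose mean contracts by $\vartheta$. Therefore
$$\mathbb P(J\ge j)\le\vartheta^jS_0^{-q},\qquad\mathbb P(\text{some epoch starts at }S\le\delta S_0)\le\delta^q.\tag{21}$$
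Almost surely there are finitely many epochs, each of finite length. Hence SGD leaves $B$. ∎

## E Proof of Theorem 2

Initially $|z_0|\asymp S_0\asymp s$ and $\rho_0=O(s)$. Put $a=k-1/l$.

**Lower bound and loss floor.** Fix $q\in(0,\alpha)$ and let $\tilde\rho=\rho/s^{1/l}$. Let $T_0$ be the first $t$ for which $\sum_{j\le t}\tilde\rho_j^q\ge c_3$, where $c_3$ is small. Induction using (4) and (8) gives, for $t\le T_0$,
$$|z_t-z_0|\le|z_0|/2,\qquad|u_t|\le Cs^{1/l},\qquad|v_t-v_0|\le Cs^{2/l}.$$
Thus $T_0\le T_B$ for small $s$.

Before $T_0$, Lemma 2(a) gives $\mathcal AW_q\le-cW_q+Cs^{kq}$. Iterating,
$$\mathbb E[\rho_t^q;t\le T_0]\le C\big(\exp(-ct)s^q+s^{kq}\big).$$
Summation and Markov's inequality give, for $T\ge1$,
$$\mathbb P(T_0\le T)\le C\big(s^{(1-1/l)q}+Ts^{aq}\big).$$
For $T=s^{-a\alpha+\varepsilon}$ and $q$ close enough to $\alpha$, this tends to zero. The two displays prove the lower bound and the claim about $L\asymp\rho^2$.

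**Upper bound.** Fix $p\in(\alpha,p_*]$ and a small $\varepsilon>0$. Each probabilistic assertion below holds with probability tending to one. By (21), there are at most $C\log(1/s)$ epochs, and each starts at $S\ge s^{1+\varepsilon}$.

Let $\sigma$ be the first epoch endpoint that is outside $B$ or has $S\ge s^\varepsilon$. By (4) and (16) with exponent $p_*$, the expected variation of $v$ in each epoch before $\sigma$ is $O(s^{2\varepsilon/l})$. So all iterates up to $\sigma$ stay in the neighborhood where Lemma 2(b) holds with exponent $p$. Apply (16) to the epochs stopped on leaving that neighborhood. Markov's inequality gives
$$\sigma\le s^{-(1+\varepsilon)ap-\varepsilon}.$$

After $\sigma$, (21) shows that every epoch starts at $S\ge s^{2\varepsilon}$. Since $ap_*=2k-2$, (16) bounds the remaining time by $s^{-4k\varepsilon}$. Let $\varepsilon\downarrow0$ and $p\downarrow\alpha$. ∎

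## F Verification for analytic models

**Lemma 5 (Analytic sampling).** *Let $\theta^*$ have type $(k,l)$, with $\dim N\ge2$ and $\Lambda(p_*)>0$. Let $x$ be uniform on a bounded open set $\Omega$, and let $r$ be real analytic on $\mathbb R^M\times\mathbb R^d$. Suppose no product of two nonzero functions of the form $\phi\cdot u+P(z)$ is constant in $x$. Then Assumptions 1 and 2 hold. If also $n\ge l$ and $Q$ is a sum of one-sample terms that is not identically zero, then Assumption 3 holds.*

*Proof.* For $u\ne0$, put $g_u(x)=(\phi(x)\cdot u)\phi(x)$. The differences $g_u(x)-g_u(\bar x)$ span $N$. Otherwise some $(\phi\cdot u)(\phi\cdot\bar u)$ with $\bar u\ne0$ would be constant.

We also use a standard sublevel estimate. Consider holomorphic functions on a fixed connected complex neighborhood of a closed real ball containing $\Omega^n$. Suppose they are uniformly bounded, real at real points, and satisfy $\sup_{\Omega^n}|g|\ge c$. Then
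$$\mathbb P(|g|\le\delta)\le C\delta^\omega\quad\text{uniformly in the family}.\tag{22}$$
Indeed, by Montel's theorem the closure of the family is compact and excludes zero. At each point, each member has a nonvanishing directional derivative of some order, and this persists locally in the point and the function. A finite cover and the one-dimensional van der Corput sublevel bound give (22).

*Assumption 1.* Since $\Lambda(p_*)>0$, some $x\in\Omega$ has $\eta|\phi(x)|^2>2$. The batch $(x,\dots,x)$ gives an invertible matrix in the support with a simple dominant eigenvalue. Applying (22) to $\det A$ gives the required moment of $\|A^{-1}\|$.

Suppose a finite union of proper subspaces is invariant and contains $u\ne0$. Then $Au$ lies in one of these subspaces for a set of batches of positive measure. By analyticity it lies there for all batches. That subspace contains all differences of $g_u$, which is a contradiction.

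*Assumption 2.* The variance of $(\phi\cdot u+P(z))\phi$ is positive on the compact set $\{\rho=1\}$. By scaling it is at least $c\rho^2$, which proves the covariance bound.

Now regard $L(\theta_1)/L(\theta_0)$ as a function of the batch. The low-order Taylor coefficients that vanish in Appendix A also vanish for complex $x$. Hence $r(\theta_0,x)=O(\rho)$ on a fixed complex neighborhood. It follows that $\theta_1-\theta_0=O(\rho)$ there, and the ratio is holomorphic and uniformly bounded.

By the covariance bound, two real batches give values of $u_1$ at distance at least $c\rho$. So the supremum of the ratio on $\Omega^n$ is bounded below. Apply (22).

*Assumption 3.* Suppose $Y(u)$ is almost surely constant for some $u\ne0$. For almost every realization $\mathcal Y$ of $Y'$, the function $Q(u)+\mathcal Y(Au)$ is then constant in the batch. Take a mixed difference in $l$ distinct sample points. This removes $Q(u)$. It leaves a nonzero multiple of the symmetric $l$-linear form of $\mathcal Y$, evaluated on arbitrary differences of $g_u$.

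These differences span $N$, so $\mathcal Y=0$. Thus $Y=Y'=0$ almost surely, and $Q=Y-Y'\circ A=0$. This contradicts the hypothesis. ∎

*Proof of Proposition 1.* Linear independence of $x,x^2,x^3$ gives $L\asymp|y|^2+z^{2k}$. From $\mathcal M=\{z=0\}$, one step gives
$$z'=-\frac\eta n\sum_i(y_1x_i+y_2x_i^2)\,x_i^3y_1^{l-1}.$$
This proves type $(k,l)$ and identifies $Q$ as a nonzero sum of one-sample terms. A product of nonzero polynomials vanishing at $x=0$ is not constant. Apply Lemma 5. ∎

*Proof of Theorem 3.* Write $\tilde x=(x,1)$, $\tilde w=(w,b)$, and
$$\psi(\tilde w,x)=-|w|^2\tanh''(\tilde w\cdot\tilde x).$$
Let $\psi_i,\nabla\psi_i,\nabla^2\psi_i$ denote $\psi$ and its $\tilde w$-derivatives at $(w_i,b_i)$.

**Independence.** We claim that
$$\sum_i\Big(y_i^0\psi_i+y_i^1\cdot\nabla\psi_i+\tfrac12\operatorname{tr}(M_i\nabla^2\psi_i)\Big),\qquad M_i=M_i^\top,\tag{23}$$
vanishes identically only when all coefficients vanish.

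This expression has the form $\sum_i\sum_{j=2}^4p_{ij}(x)\tanh^{(j)}(w_i\cdot x+b_i)$, with polynomials $p_{ij}$. Here $p_{i4}=-\frac12|w_i|^2\tilde x^\top M_i\tilde x$. If $M_i=0$, then $p_{i3}=-|w_i|^2y_i^1\cdot\tilde x$. If also $y_i^1=0$, then $p_{i2}=-|w_i|^2y_i^0$. It therefore suffices to show that all $p_{ij}$ vanish.

Suppose not, and restrict to a generic line. The nonzero polynomials remain nonzero, and the arguments become $\omega_it+\beta_i$, with $\omega_i\ne0$ and pairs distinct up to sign. Among the indices that occur, choose $i$ with $|\omega_i|$ largest. Its poles are
$$t=(-\beta_i+\mathrm i\pi q/2)/\omega_i,\qquad q\text{ odd}.$$
Another occurring index $j$ shares such a pole only if $\beta_j/\omega_j=\beta_i/\omega_i$ and $q\omega_j/\omega_i$ is an integer. In that case $|\omega_j|<|\omega_i|$, so this happens for at most one prime $q$. Thus infinitely many poles are unshared. The nonzero polynomial multiplying the highest derivative for index $i$ must vanish at all of them, which is impossible.

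**Order two.** Let $\delta_j$ be the displacement of the inner weights of neuron $j$. In group $i$, set
$$y_i^0=\sum a_j-\bar a_i,\qquad y_i^1=\sum a_j\delta_j,\qquad M_i=\sum a_j\delta_j\delta_j^\top.$$
Choose a reference neuron in each group. Let $z_i$ list the differences of the other $\delta_j$ from its displacement, and let $v$ list the changes in the other outer weights. Then $(v,z,y)$ is a chart. Taylor's formula shows that $r$ equals (23) up to $O(|y|^3+|z|^3)$.

The hyperplane $\{\sum a_js_j=0\}$ is the orthogonal complement of $(1,\dots,1)$ for the form $\sum a_js_j^2$. By Sylvester's law and the sign condition, this form is definite on that hyperplane. With $\bar\delta=y_i^1/\sum a_j$,
$$M_i=\sum a_j(\delta_j-\bar\delta)(\delta_j-\bar\delta)^\top+O(|y|^2).$$
Taking the trace shows that the sum has norm comparable to $|z_i|^2$. Independence in (23) now gives $L\asymp|y|^2+|z|^4$. Hence $\theta^*$ has type $(2,2)$, with $p_*=4/3$ and $\dim N=m_0(d+2)\ge3$.

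**Nondegeneracy.** Every function $\phi\cdot u+P(z)$ has the form (23). Such functions are analytic and tend to zero along any ray not orthogonal to any $w_i$. So a product of two nonzero ones is not constant. This also proves $\kappa>0$.

The space $F$ consists of inner-weight displacements with $\sum_{j\in I_i}a_j\delta_j=0$ in each group. Choose an uneven group $I_i$, and let $u$ raise all its outer weights by one. Then $u\in N$ and $\phi\cdot u=|I_i|\psi_i$.

The inner-weight component of $\nabla^2r\,u$ equals $\nabla\psi_i$ for every neuron of this group. Since $(1,\dots,1)$ is not parallel to $(a_j)_{j\in I_i}$, its projection onto $F$ is not identically zero. By (6), $Q\not\equiv0$. Lemma 5 and Theorems 1 and 2 complete the proof. ∎

## G Proof of Proposition 2

Write $u=u_1\mathbf e+u_\perp$ and $A=\mathbb EA+\mathcal E$. The matrix $\mathbb EA$ multiplies $\mathbf e$ by $-(1+2\zeta/n)$. For some $b\in(0,1/4)$ and large $n$, its norm on $\mathbf e^\perp\cap N$ is at most $1-4b$. By Hoeffding's inequality, the event $\mathcal G=\{\|\mathcal E\|\le n^{-1/4}\}$ has probability $1-O(n^{-2})$.

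Fix a small $\delta>0$ and use the norm $\|u\|_\delta=\max(|u_1|,|u_\perp|/\delta)$. Let $\|u\|_\delta=1$. On $\mathcal G$, for large $n$,
$$|(Au)_\perp|/\delta\le1-3b,\qquad\big||(Au)_1|-|u_1|\big|\le b.$$
If $|u_1|\le1-2b$, this gives $\|Au\|_\delta\le1-b$. Otherwise
$$\|Au\|_\delta=|(Au)_1|=|u_1|(1+2\zeta/n+X),\qquad X=-(\mathcal Eu)_1/u_1.$$
The variable $X$ is centered, has variance $(4\kappa+O(\delta)+o(1))/n$, and has third absolute moment $O(n^{-3/2})$. In this second case, Taylor's formula gives, uniformly in $u$,
$$\mathbb E\big[\|Au\|_\delta^p;\mathcal G\big]=|u_1|^p\Big(1+\frac{2p(\zeta+(p-1)\kappa)+O(\delta)+o(1)}n\Big).$$

The complement of $\mathcal G$ contributes $O_\delta(n^{-2})$. Taking the supremum over $u$ and iterating proves the upper bound on $n\Lambda(p)$, up to $O(\delta)+o(1)$. On $\mathcal G$, the set $\{|u_1|=\|u\|_\delta\}$ is invariant. Iterating the last display within this set proves the matching lower bound. Let $n\to\infty$ and then $\delta\downarrow0$. ∎
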